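# Exact stepsize conditions for cyclic coordinate updates of linear mappings and of gradients

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For two classes of nonexpansive mappings on a product of $m\ge2$ Hilbert spaces of unrestricted dimension, we find all nonincreasing stepsizes $(\alpha_k)\subset(0,1)$ with which the cyclic coordinate-update algorithm always converges weakly to a fixed point. For linear mappings the exact conditions are $\sum\alpha_k=\infty$ and $\sup k\alpha_k^3<\infty$, and the convergence is then strong. For mappings $I-\nabla f$, with $f$ convex and having a minimizer, they are $\sum\alpha_k=\infty$ and $\sum\alpha_k^2/k<\infty$. In each class, necessity is shown by one infinite-dimensional example that does not depend on the stepsizes. This settles, for these classes and for nonincreasing stepsizes, how far the condition $\sum\alpha_k^3<\infty$ of Peng and Xu [Carpathian J. Math., **35** (2019), No. 3, 365–370] can be relaxed.

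2020 *Mathematics Subject Classification.* 47J25, 47H09, 65K10, 90C25.

*Key words and phrases.* Cyclic coordinate-update, nonexpansive mapping, stepsize, block coordinate gradient descent, counterexample.

## 1. Introduction

Throughout, $H=H_1\times\cdots\times H_m$ is a product of real Hilbert spaces, $T:H\to H$ is nonexpansive, and $S=I-T$. We study the equation
$$Sx=0, \tag{1.1}$$
whose solution set $\mathrm{zer}(S)=\mathrm{Fix}(T)$ is assumed nonempty. The classical method for (1.1) is the Krasnoselskii-Mann iteration
$$x^{k+1}=x^k-\alpha_kSx^k,\qquad \alpha_k\in[0,1]. \tag{1.2}$$
By a theorem of Reich [12], it converges weakly to a solution whenever
$$\sum_k\alpha_k(1-\alpha_k)=\infty. \tag{1.3}$$
For linear $T$ the convergence is strong; see [1] for constant stepsizes and [2] for (1.3). Updating randomly chosen blocks also gives weak convergence, almost surely [6].

Chow, Wu and Yin [5] proposed to update the blocks of (1.2) one after another. They proved weak convergence of this cyclic coordinate-update algorithm (CCA) for $\alpha_k=k^{-1/2}$. Peng and Xu [10] extended the result to all stepsizes with

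$$(\alpha1)\ \ \sum_k\alpha_k=\infty;\qquad\qquad(\alpha2)\ \ \sum_k\alpha_k^3<\infty,$$

and thus to $\alpha_k=k^{-\tau}$ with $\frac13<\tau\le1$. In [10, Remark 3.2] they asked whether (1.3) is enough, and whether the exponent $3$ in (α2) may be replaced by a larger one.

Two cases are of particular importance. When $T$ is linear, CCA is a relaxation method of Gauss-Seidel type. When $S=\nabla f$ with $f$ convex, it is cyclic block gradient descent. For the latter method, Beck and Tetruashvili [3] estimated the function values assuming a compact level set, and Kamri, et al [7] computed numerical bounds without that assumption. Bolte and Pauwels [4] constructed a bounded nonconvergent orbit of a different method, exact alternating minimization. None of these works identifies the stepsizes for which the iterates converge.

Our aim is to identify them in both cases, among nonincreasing sequences in $(0,1)$ and for every $m\ge2$. Together with (α1), the condition in the second column below is necessary and sufficient for weak convergence to a solution throughout the class.

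| Class | Exact condition | $\alpha_k=(k+1)^{-\tau}$ | $\alpha_k=(\log(k+2))^{-\tau}$ |
|---|---|---|---|
| $T$ linear | (α3) $\ \sup_k k\alpha_k^3<\infty$ | $\frac13\le\tau\le1$ | no $\tau$ |
| $S=\nabla f$, $f$ convex | (α4) $\ \sum_k\alpha_k^2/k<\infty$ | $0<\tau\le1$ | $\tau>\frac12$ |

In particular, the exponent $\frac13$ of [10] cannot be lowered even for linear mappings, but for these mappings the endpoint is admissible. The one-sweep estimate of [10] gives only a polynomial bound on the iterates at the endpoint, so we work instead with time averages of the orbit. For gradients the threshold is logarithmic. Necessity is proved with one orthogonal operator and one convex function, both on infinite-dimensional spaces.

## 2. Preliminaries

We shall use three standard lemmas.

**Lemma 2.1.** [11] *Let $(a_k)$, $(r_k)$, $(b_k)$ be nonnegative sequences with $a_{k+1}\le(1+r_k)a_k+b_k$. If $(r_k)$ and $(b_k)$ are summable, then $(a_k)$ converges.*

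**Lemma 2.2.** (cf. [9]) *Let $Z\subset H$ be nonempty. If $\lim_k\|x^k-z\|$ exists for every $z\in Z$, and all weak cluster points of $(x^k)$ lie in $Z$, then $(x^k)$ converges weakly to a point of $Z$.*

**Lemma 2.3.** *Let $T$ be linear, and let $\Pi$ be the orthogonal projection onto $\mathrm{zer}(S)$. Then:*

*(a) $\|e^{-tS}\|\le1$ for $t\ge0$;*

*(b) $\big\|\int_s^te^{-(t-v)S}S\rho(v)\,dv\big\|\le\|\rho\|_{L^2(s,t)}$ for $\rho\in L^2(s,t;H)$;*

*(c) $e^{-tS}y\to\Pi y$ in norm as $t\to\infty$, for each $y\in H$.*

*Proof.* Since $T$ and $T^*$ are nonexpansive, $2\langle Sy,y\rangle\ge\max\{\|Sy\|^2,\|S^*y\|^2\}$. Hence $\frac d{dt}\|e^{-tS}y\|^2\le-\|Se^{-tS}y\|^2$. This gives (a) and $\int_0^\infty\|Se^{-tS}y\|^2dt\le\|y\|^2$. The same bound for $S^*$ gives (b) by duality.

The function $\|e^{-tS}Sy\|$ is nonincreasing and square integrable, so it tends to zero. Since $\ker S^*=\ker S$, the range of $S$ is dense in $(\ker S)^\perp$, and (c) follows. □

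### 2.1. The cyclic coordinate-update algorithm

Let $P_j$ be the orthogonal projection of $H$ onto its $j$th block. From an initial guess $x^1$, CCA computes
$$x^{k,0}=x^k,\qquad x^{k,j}=x^{k,j-1}-\alpha_kP_jSx^{k,j-1}\quad(1\le j\le m),\qquad x^{k+1}=x^{k,m}. \tag{2.4}$$
As in [5], we write $x^{k+1}=E^{\alpha_k}x^k$. The result to be sharpened is the following.

**Theorem 2.1.** [10, Theorem 3.3] *Under (α1) and (α2), every sequence generated by (2.4) converges weakly to a solution of (1.1).*

Put
$$t_k:=1+\sum_{i<k}\alpha_i,\qquad d^k:=\frac{x^k-x^{k+1}}{\alpha_k}.$$
Then $P_jd^k=P_jS\big(x^k-\alpha_k\sum_{i<j}P_id^k\big)$. As $S$ is $2$-Lipschitzian, we obtain a variant of [5, Lemma 3.1]:
$$\|d^k-Sx^k\|\le2\sqrt m\,\alpha_k\|d^k\|. \tag{2.5}$$
If $T$ is linear, the same identity reads
$$(I+\alpha_kL)d^k=Sx^k,\qquad L:=\sum_{i<j}P_jSP_i,\qquad\|L\|\le m^2. \tag{2.6}$$

### 2.2. A family of two-block mappings

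Both examples have the following form. Let $K$ be a Hilbert space and let $A,B:K\to K$. For $x=(x_1,x_2)\in K\times K$, set
$$\sigma:=x_1+x_2,\qquad\zeta:=x_1-x_2,\qquad Sx:=(A\sigma+B\zeta,\ A\sigma-B\zeta). \tag{2.7}$$
We have $\|\sigma\|^2+\|\zeta\|^2=2\|x\|^2$, and $T$ acts by $(\sigma,\zeta)\mapsto(\sigma-2A\sigma,\ \zeta-2B\zeta)$. So $T$ is nonexpansive, respectively orthogonal, if $I-2A$ and $I-2B$ are.

With hats denoting values after the first block update, one sweep of CCA is
$$\begin{aligned}
e^k&=A\sigma^k+B\zeta^k,&\hat\sigma^k&=\sigma^k-\alpha_ke^k,&\hat\zeta^k&=\zeta^k-\alpha_ke^k,\\
\hat e^k&=A\hat\sigma^k-B\hat\zeta^k,&\sigma^{k+1}&=\hat\sigma^k-\alpha_k\hat e^k,&\zeta^{k+1}&=\hat\zeta^k+\alpha_k\hat e^k.
\end{aligned} \tag{2.8}$$
For $m>2$ we append blocks on which $T$ is the identity. It therefore suffices to construct the examples for $m=2$.

## 3. The sharp form of [10, Theorem 3.3] for linear mappings

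We prove first that (α3) is sufficient. Until the end of the proof of Theorem 3.2, $T$ is linear and $(\alpha_k)\subset(0,1)$ is nonincreasing and satisfies (α1) and (α3). The letter $C$ denotes constants that depend only on $m$ and $(\alpha_k)$.

For $t_k\le t<t_{k+1}$, define
$$\alpha(t):=\alpha_k,\qquad\theta(t):=t-t_k,\qquad x(t):=x^k-\theta(t)d^k.$$
Thus $x(\cdot)$ is the piecewise linear interpolant of the iterates on $[1,\infty)$, and $0\le\theta\le\alpha$. Condition (α3) gives $t_{k+1}\le Ck^{2/3}$, whence
$$\alpha(t)\le Ct^{-1/2}. \tag{3.9}$$
Since $\dot x=-d^k$ on $(t_k,t_{k+1})$, identity (2.6) becomes
$$\dot x+Sx=-\alpha L\dot x+\theta S\dot x\quad\text{a.e.} \tag{3.10}$$
Write $M(s,t):=\sup_{s\le v\le t}\|x(v)\|$. The second part of the next lemma shows that time averages of $x$ satisfy nearly the same equation as $x$.

**Lemma 3.4.** *There is $t_*\ge1$ such that the following hold for all $s\ge t_*$.*

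*(i) We have*
$$M(s,48s)^2+\int_s^{48s}\|\dot x\|^2\le C\|x(s)\|^2. \tag{3.11}$$

*(ii) Let $1\le h\le s$ and $y(t)=\int_0^h\phi(r)x(t+r)\,dr$, where $\phi$ is real and $\int_0^h|\phi|\le1$. Then, for all $t\ge s$,*
$$\|y(t)-e^{-(t-s)S}y(s)\|\le\|L\|\int_s^t\alpha\|\dot y\|+C\sqrt{h/s}\;M(s,t). \tag{3.12}$$

*Proof.* (i) Put $c=m^2+2$ and choose $t_*$ with $c\alpha(t_*)\le\frac12$. The right side of (3.10) has norm at most $c\alpha\|\dot x\|$. So for $t\ge t_*$ we have $\|Sx\|\ge\frac12\|\dot x\|$, and
$$\frac d{dt}\|x\|^2\le-\|Sx\|^2+2c\alpha\|\dot x\|\|x\|\le-\frac18\|\dot x\|^2+8c^2\alpha^2\|x\|^2.$$
By (3.9), $\int_s^{48s}\alpha^2\le C$. Gronwall's inequality now gives (3.11).

(ii) Averaging (3.10) yields $\dot y+Sy=-\alpha L\dot y+L\xi+S\rho$, where
$$\xi(v)=\int_0^h\phi(r)\big(\alpha(v)-\alpha(v+r)\big)\dot x(v+r)\,dr,\qquad\rho(v)=\int_0^h\phi(r)\theta(v+r)\dot x(v+r)\,dr.$$
Let $a=2^is\le t$, with $i\ge0$ an integer. As $\alpha$ is nonincreasing, for $0\le r\le h$ we have
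$$\int_a^{2a}\big(\alpha(v)-\alpha(v+r)\big)^2dv\le\alpha(a)\int_a^{a+r}\alpha\le h\,\alpha(a)^2.$$
Also $\|\dot x\|_{L^2(a,3a)}\le CM(s,t)$ by (i). The inequalities of Cauchy-Schwarz and Minkowski therefore give
$$\|\xi\|_{L^1(a,2a)}\le C\sqrt h\,\alpha(a)M(s,t),\qquad\|\rho\|_{L^2(a,2a)}\le C\alpha(a)M(s,t).$$
Summing over $i$ and using (3.9), we get
$$\|\xi\|_{L^1(s,t)}+\|\rho\|_{L^2(s,t)}\le C\sqrt{h/s}\,M(s,t).$$
The variation of constants formula and Lemma 2.3(a),(b) give (3.12). □

We can now prove convergence. Step 2 below trades one derivative for one time integration repeatedly, a device borrowed from abstract Cauchy-Kovalevskaya theorems (cf. [8]).

**Theorem 3.2.** *Let $T$ be linear and nonexpansive. Let $(\alpha_k)\subset(0,1)$ be nonincreasing and satisfy (α1) and (α3). Then every sequence generated by CCA (2.4) converges in norm to a point of $\mathrm{zer}(S)$.*

*Proof.* **Step 1. Long averages.** For $j$ so large that $8^j\ge t_*$, put
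$$h_j:=4^j,\qquad s_j:=8^j,\qquad u_j(t):=\frac1{h_j}\int_0^{h_j}x(t+r)\,dr,\qquad v_j:=u_j(s_j).$$
On $[s_j,16s_j]$ we have $\|\dot u_j\|\le C\|x(s_j)\|/h_j$ by (3.11). Since $\sqrt{s_j}/h_j=\sqrt{h_j/s_j}=2^{-j/2}$, estimates (3.9), (3.11) and (3.12) give
$$\|u_j(t)-e^{-(t-s_j)S}v_j\|\le C2^{-j/2}\|x(s_j)\|,\qquad s_j\le t\le16s_j. \tag{3.13}$$
Now $v_{j+1}=\frac14\sum_{l=0}^3u_j(8s_j+lh_j)$. Hence
$$\|v_{j+1}-V_jv_j\|\le C2^{-j/2}\|x(s_j)\|,\qquad V_j:=\frac14\sum_{l=0}^3e^{-(7s_j+lh_j)S}, \tag{3.14}$$
where $\|V_j\|\le1$.

**Step 2. The averages control the later orbit.** We claim that there are constants $\Lambda\ge1$ and $D$ such that, with $q_j:=\Lambda^216^j$,
$$M(3q_j,3q_{j+1})\le D\|v_j\|+\tfrac12M(s_j,3q_j)\quad\text{for all large }j. \tag{3.15}$$

Let $N\ge1$ be an integer to be chosen, and set $\Lambda=N^{3/4}$. The constants $C$ below do not depend on $N$ or $j$. Take $j$ so large that $(N+1)h_j\le s_j$, and abbreviate $h=h_j$ and $M_j=M(s_j,3q_j)$. Define
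$$(Jy)(t):=\frac1h\int_0^hy(t+r)\,dr,\qquad(\Delta y)(t):=\frac{y(t+h)-y(t)}2,$$
and let $w_n:=\Delta^nJ^{N-n}u_j$ for $0\le n\le N$. Then $\dot w_n=\frac2hw_{n+1}$ for $n<N$. Each $w_n$ has the form considered in Lemma 3.4(ii), with a kernel supported in $[0,(N+1)h]$.

By (3.13),
$$\|w_n(s_j)\|\le\sup_{[s_j,2s_j]}\|u_j\|\le\|v_j\|+C2^{-j/2}M_j.$$
So (3.12) yields, for $n<N$ and $s_j\le t\le2q_j$,
$$\|w_n(t)\|\le\beta+\int_{s_j}^tg\,\|w_{n+1}\|,\qquad\text{where}\quad\beta:=\|v_j\|+C\sqrt N\,2^{-j/2}M_j,\quad g:=\frac{2\|L\|\alpha}h.$$
On this interval $\|w_N\|\le M_j$. Moreover $\int_{s_j}^{2q_j}g\le C\sqrt{q_j}/h=C\Lambda$. Substituting the inequalities successively into one another, we obtain
$$\|w_0(t)\|\le e^{C\Lambda}\beta+\frac{(C\Lambda)^N}{N!}M_j,\qquad s_j\le t\le2q_j. \tag{3.16}$$

Next we compare $w_0=J^{N+1}x$ with $x$. Its kernel is the density of a sum of $N+1$ independent uniform variables on $[0,h]$. This density has mean $\bar r=(N+1)h/2$ and variance $(N+1)h^2/12$. For $0\le r\le(N+1)h$,
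$$\int_{q_j}^{2q_j}\|x(t+r)-x(t+\bar r)\|^2dt\le(r-\bar r)^2\int_{q_j}^{3q_j}\|\dot x\|^2\le C(r-\bar r)^2M_j^2.$$
By Jensen's inequality,
$$\frac1{q_j}\int_{q_j}^{2q_j}\|w_0(t)-x(t+\bar r)\|^2dt\le\frac{CNh^2}{q_j}M_j^2=CN^{-1/2}M_j^2.$$
Thus some $t\in[q_j,2q_j]$ satisfies $\|w_0(t)-x(t+\bar r)\|\le CN^{-1/4}M_j$.

The time $t'=t+\bar r$ lies in $[q_j,3q_j]$, so $[3q_j,3q_{j+1}]\subset[t',48t']$. From (3.11) and (3.16) we get
$$M(3q_j,3q_{j+1})\le Ce^{C\Lambda}\|v_j\|+C\Big(e^{C\Lambda}\sqrt N\,2^{-j/2}+\frac{(C\Lambda)^N}{N!}+N^{-1/4}\Big)M_j.$$
Since $(C\Lambda)^N/N!\le(CeN^{-1/4})^N\to0$, we can fix $N$ so that the last two terms in parentheses contribute at most $\frac14M_j$. The first then contributes at most $\frac14M_j$ for large $j$. This proves (3.15).

**Step 3. Boundedness.** Let $\overline M_j:=M(1,3q_j)$, and suppose that $\overline M_j\to\infty$. By (3.14), for large $i$ and all $j\ge i$,
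$$\|v_j\|\le\|v_i\|+C2^{-i/2}\,\overline M_j.$$
Letting $j\to\infty$ and then $i\to\infty$ shows that $\|v_j\|/\overline M_j\to0$. Now (3.15) gives $\overline M_{j+1}=\overline M_j$ for all large $j$, a contradiction. Hence $\overline M:=\sup_t\|x(t)\|$ is finite.

**Step 4. Convergence.** By (3.14),
$$\|v_j-V_{j-1}\cdots V_iv_i\|\le C2^{-i/2}\,\overline M.$$
The product $V_{j-1}\cdots V_i$ is a convex combination of operators $e^{-tS}$ with $t\ge7s_{j-1}$. Lemma 2.3(c) therefore gives
$$\limsup_{j\to\infty}\|v_j-\Pi v_i\|\le C2^{-i/2}\,\overline M.$$
So $(v_j)$ is a Cauchy sequence, and its limit $x^*$ lies in $\mathrm{zer}(S)$.

The sequence $(x^k-x^*)$ is also generated by CCA, and its averages $v_j-x^*$ tend to zero. Applying (3.15) to it, we see that the finite number $\ell=\limsup_{t\to\infty}\|x(t)-x^*\|$ satisfies $\ell\le\ell/2$. Thus $x^k\to x^*$. □

The next theorem shows that neither (α1) nor (α3) can be weakened.

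**Theorem 3.3.** *For each $m\ge2$ there are an infinite-dimensional $H$ and an orthogonal operator $T$ on $H$ such that, for every nonincreasing $(\alpha_k)\subset(0,1)$,*
$$\|E^{\alpha_n}\cdots E^{\alpha_1}\|\ge(1+c\alpha_n^3)^n,\qquad n\ge1, \tag{3.17}$$
*where $c>0$ depends only on $\alpha_1$. If (α3) fails, $(x^k)$ is unbounded for a dense $G_\delta$ set of initial guesses. If (α1) fails, some sequence generated by CCA converges to a point outside $\mathrm{zer}(S)$.*

*Proof.* For $j\ge1$, let $z_j:=4^{-j}+\mathrm i\,2^{-j}\sqrt{1-4^{-j}}$. Then
$$|z_j|=2^{-j},\qquad\operatorname{Re}z_j=|z_j|^2,\qquad|1-2z_j|=1.$$
Let $K=\ell^2(\mathbb N^2;\mathbb C)$, regarded as a real Hilbert space. Let $A$ and $B$ multiply the coordinate $(j,l)$ by $z_j$ and $z_l$, respectively. The mapping $T$ given by (2.7) is orthogonal, and $\mathrm{zer}(S)=\{0\}$.

Each coordinate evolves separately. Consider one on which $A$ and $B$ act as the numbers $a$ and $b$. There (2.8) becomes
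$$\sigma^{k+1}=(1-2\alpha_ka)\sigma^k-\alpha_k^2(b-a)e^k,\qquad\zeta^{k+1}=(1-2\alpha_kb)\zeta^k+\alpha_k^2(b-a)e^k.$$
As long as the denominators are nonzero, put $w_k=b\zeta^k/(a\sigma^k)$ and $\mu_k=\sigma^{k+1}/\sigma^k$. Then $e^k=a\sigma^k(1+w_k)$, and
$$\begin{aligned}
\mu_k&=1-2\alpha_ka-\alpha_k^2a(b-a)(1+w_k),\\
\mu_kw_{k+1}&=(1-\alpha_kb)^2w_k+\alpha_k^2b^2-\alpha_k^2ab(1+w_k).
\end{aligned} \tag{3.18}$$

Let $r=(1+\alpha_1)/2$. Since $\operatorname{Im}z_l/|z_l|\to1$, we can fix $b=z_l$ with $\kappa:=\operatorname{Im}b-r|b|>0$. Set
$$\delta:=\min\Big\{\frac\kappa{16},\ \frac{|b|^2(r-\alpha_1)}2\Big\}.$$
Given $n$, choose $a=z_j$ so that $\varepsilon:=|a|$ lies in $[\delta\alpha_n/2,\ \delta\alpha_n]$. Start from $\sigma^1=1$, $\zeta^1=0$ in the coordinate $(j,l)$, and from zero in all others.

We prove by induction that $\sigma^k\ne0$ and $|w_k|\le r$ for $k\le n+1$. Suppose this holds for some $k\le n$. We have $|a-\mathrm i\varepsilon|\le2\varepsilon^2$, so $|a(b-a)-\mathrm i\varepsilon b|\le3\varepsilon^2$. Also $\operatorname{Im}\big(b(1+w_k)\big)\ge\kappa$. As $\varepsilon\le\kappa\alpha_k/16$, the first line of (3.18) gives
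$$|\mu_k|\ge\operatorname{Re}\mu_k\ge1+\kappa\alpha_k^2\varepsilon-8\alpha_k\varepsilon^2\ge1+\tfrac12\kappa\alpha_k^2\varepsilon\ge1+\tfrac14\kappa\delta\alpha_n^3.$$
In particular $\sigma^{k+1}\ne0$. Since $|1-\alpha_kb|^2\le1-\alpha_k|b|^2$, the second line gives
$$|w_{k+1}|\le(1-\alpha_k|b|^2)r+\alpha_k\alpha_1|b|^2+2\alpha_k\varepsilon\le r.$$
This completes the induction. As $\|x^{n+1}\|/\|x^1\|\ge|\mu_1\cdots\mu_n|$, we obtain (3.17) with $c=\kappa\delta/4$.

If (α3) fails, the right side of (3.17) is unbounded, and the Banach-Steinhaus theorem gives the second assertion.

Finally, suppose that $\sum\alpha_k<\infty$. On any one coordinate, $E^{\alpha_k}$ is a complex $2\times2$ matrix of the form $I+O(\alpha_k)$, with determinant $(1-\alpha_k(a+b))^2\ne0$. The products of these matrices converge to an invertible matrix. A nonzero initial guess in this coordinate therefore has a nonzero limit. □

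## 4. The sharp form of [10, Theorem 3.3] for gradients

In this section $S=\nabla f$ for a differentiable convex function $f$. The sufficient condition needs no monotonicity of the stepsizes. Its proof combines the argument of [10] with the usual Lyapunov function of gradient descent.

**Theorem 4.4.** *Suppose $S=\nabla f$ with $f$ convex, $I-S$ is nonexpansive and $\mathrm{zer}(S)\ne\emptyset$. Let the positive stepsizes satisfy $\sup_k\alpha_k<1$, (α1) and*
$$\sum_k\frac{\alpha_k^3}{t_k}<\infty. \tag{4.19}$$
*Then every sequence generated by CCA converges weakly to a point of $\mathrm{zer}(S)$, and $f(x^k)-\min f=O(1/t_k)$. This applies in particular to every nonincreasing $(\alpha_k)\subset(0,1)$ satisfying (α1) and (α4).*

*Proof.* Fix $x^*\in\mathrm{zer}(S)$. Put $F_k=f(x^k)-f(x^*)$, $R_k=\|x^k-x^*\|$ and $c=1-\sup_k\alpha_k$. Since $\nabla f$ is $2$-Lipschitzian, the $j$th block update decreases $f$ by at least $\alpha_k(1-\alpha_k)\|P_jd^k\|^2$. Thus
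$$F_k-F_{k+1}\ge c\alpha_k\|d^k\|^2. \tag{4.20}$$
Convexity and (2.5) give
$$R_{k+1}^2\le R_k^2-2\alpha_kF_k+4\sqrt m\,\alpha_k^2\|d^k\|R_k+\alpha_k^2\|d^k\|^2. \tag{4.21}$$
Let $\mathcal E_k:=R_k^2+(2t_k+1/c)F_k$. By (4.20), (4.21) and Young's inequality,
$$\mathcal E_{k+1}-\mathcal E_k\le4\sqrt m\,\alpha_k^2\|d^k\|R_k-2ct_k\alpha_k\|d^k\|^2\le\frac{4m\alpha_k^3}{ct_k}\mathcal E_k-ct_k\alpha_k\|d^k\|^2.$$
By Lemma 2.1, $(\mathcal E_k)$ is bounded. Hence $(R_k)$ is bounded, $F_k=O(1/t_k)$, and $\sum t_k\alpha_k\|d^k\|^2<\infty$.

The Cauchy-Schwarz inequality and (4.19) now give $\sum\alpha_k^2\|d^k\|<\infty$. So the last two terms in (4.21) are summable, and $(R_k)$ converges by Lemma 2.1. Since $F_k\to0$ and $f$ is weakly lower semicontinuous, all weak cluster points of $(x^k)$ minimize $f$. Lemma 2.2 gives weak convergence.

For nonincreasing stepsizes in $(0,1)$ we have $t_k\ge k\alpha_k$, so (α4) implies (4.19). □

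For the converse we work in $K=\ell^2(\{0,1,2,\dots\};\mathbb R)$. The following mapping converts the length of a nonnegative vector into a component along the coordinate $0$. As a result, motions in infinitely many orthogonal directions will all push the iterates the same way.

**Lemma 4.5.** *There are $\varepsilon>0$ and a differentiable convex function $\psi:K\to[0,\infty)$ with $\psi(0)=0$ whose gradient $B$ has these properties:*

*(i) $B-\frac14I$ is odd and $\frac1{20}$-Lipschitzian;*

*(ii) for each $\zeta$ and $i\ge1$, $(B\zeta)_i=\mu\zeta_i$ for some $\mu\in[\frac15,\frac3{10}]$;*

*(iii) if $\zeta_0=0$ and all $\zeta_i\ge0$, then $(B\zeta)_0=\varepsilon\|\zeta\|$.*

*Proof.* Let $Q(\zeta)=\sum_{i\ge1}\zeta_i|\zeta_i|$. Then $|Q(\zeta)|\le\|\zeta\|^2$, and $\nabla Q(\zeta)=(0,2|\zeta_1|,2|\zeta_2|,\dots)$ is Lipschitzian. The even function $\omega(\zeta)=\zeta_0Q(\zeta)/\|\zeta\|$, with $\omega(0)=0$, is differentiable. We have $\nabla\omega(0)=0$ and, for $\zeta\neq0$,
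$$\nabla\omega(\zeta)=\frac{Q(\zeta)}{\|\zeta\|}(1,0,0,\dots)+\frac{\zeta_0}{\|\zeta\|}\nabla Q(\zeta)-\frac{\zeta_0Q(\zeta)}{\|\zeta\|^3}\zeta.$$
This mapping is positively homogeneous of degree one, and it is bounded and Lipschitzian on the unit sphere. Hence it is Lipschitzian on $K$. The formula also shows that $|(\nabla\omega(\zeta))_i|\le3|\zeta_i|$ for $i\ge1$, and that $(\nabla\omega(\zeta))_0=\|\zeta\|$ for $\zeta$ as in (iii).

Choose $0<\varepsilon\le\frac1{60}$ so that $\varepsilon\nabla\omega$ is $\frac1{20}$-Lipschitzian, and put $\psi=\frac18\|\cdot\|^2+\varepsilon\omega$. Then (i)–(iii) hold. By (i), $B$ is monotone and $B0=0$, so $\psi$ is convex with minimum $\psi(0)=0$. □

**Theorem 4.5.** *For each $m\ge2$ there are an infinite-dimensional $H$ and a differentiable convex function $f$ on $H$, with $I-\nabla f$ nonexpansive and $\nabla f(0)=0$, such that the following hold for every nonincreasing $(\alpha_k)\subset(0,1)$.*

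*(a) If (α1) holds and (α4) fails, some sequence generated by CCA satisfies $\|x^k\|\to\infty$.*

*(b) If (α1) fails, some sequence generated by CCA does not converge weakly to a minimizer.*

*Proof.* Let $\lambda_0=0$ and $\lambda_i=2^{-i}/12$ for $i\ge1$, and put $A\sigma=(\lambda_i\sigma_i)_{i\ge0}$. With $\psi$ from Lemma 4.5, define on $K\times K$
$$f(x_1,x_2):=\tfrac12\langle A(x_1+x_2),x_1+x_2\rangle+\psi(x_1-x_2).$$
Then $f$ is convex, $f\ge0=f(0)$, and $S=\nabla f$ has the form (2.7). Both $I-2A$ and $I-2B$ are nonexpansive, hence so is $T$.

Run (2.8) from $\zeta^1=0$ and $\sigma^1=(0,\delta_1,\delta_2,\dots)\in K$. The numbers $\delta_i\ge0$ will be chosen at the end.

**Step 1. The coordinates $i\ge1$.** We claim that, for all $k\ge1$ and $i\ge1$,
$$0\le\zeta_i^k\le\lambda_i\sigma_i^k\le e_i^k,\qquad(1-3\alpha_k\lambda_i)\sigma_i^k\le\sigma_i^{k+1}\le\hat\sigma_i^k\le\sigma_i^k. \tag{4.22}$$
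Write $s=\sigma_i^k$, $r=\zeta_i^k$, $\alpha=\alpha_k$ and $\lambda=\lambda_i\le\frac1{24}$. Assume that $0\le r\le\lambda s$, as is true for $k=1$. By Lemma 4.5(ii), there are $\mu,\hat\mu\in[0.2,0.3]$ with
$$e_i^k=\lambda s+\mu r,\qquad\hat e_i^k=\lambda\hat\sigma_i^k-\hat\mu\hat\zeta_i^k.$$
We find successively
$$\lambda s\le e_i^k\le1.3\lambda s,\qquad0.9s\le\hat\sigma_i^k\le s,\qquad|\hat\zeta_i^k|\le\lambda s,\qquad0\le\hat e_i^k\le1.3\lambda s.$$
This gives (4.22) at the index $k$.

Substitution in (2.8) also gives
$$\zeta_i^{k+1}=\big[(1-\alpha\mu)(1-\alpha\hat\mu)-\alpha^2\lambda\mu\big]r+\alpha^2(\hat\mu-\lambda)\lambda s.$$
Both terms are nonnegative. Since $r\le\lambda s$ and $3\lambda\le0.14$,
$$0\le\zeta_i^{k+1}\le\big[1-\alpha\mu(1-\alpha\hat\mu)\big]\lambda s\le(1-0.14\alpha)\lambda s\le\lambda\sigma_i^{k+1}.$$
So (4.22) follows by induction.

If $\sum\alpha_k<\infty$ and $\delta_1>0$, then (4.22) shows that $\inf_k\sigma_1^k>0$. Every zero of $S$ has $\sigma_1=0$, so (b) is proved. From now on we assume (α1).

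**Step 2. The first block update nearly reverses $\zeta$.** Put
$$\eta^k:=\zeta^k+\hat\zeta^k=2\zeta^k-\alpha_ke^k.$$
We show that
$$\sum_k\alpha_k\|\eta^k\|<\infty. \tag{4.23}$$
Let $\nu_k:=\sum_{i\ge1}\lambda_i(\sigma_i^k-\sigma_i^{k+1})$. By (4.22), $\nu_k$ bounds both $\|A\hat\sigma^k-A\sigma^k\|$ and $\|A\sigma^{k+1}-A\sigma^k\|$, and $\sum_k\nu_k\le\sum_i\lambda_i\delta_i<\infty$.

By (2.8),
$$\zeta^{k+1}-\zeta^k=\alpha_k(A\hat\sigma^k-A\sigma^k)-\alpha_k(B\zeta^k+B\hat\zeta^k).$$
Lemma 4.5(i), applied at the points $\zeta^k$ and $-\hat\zeta^k$, therefore gives
$$\big\|\zeta^{k+1}-\zeta^k+\tfrac14\alpha_k\eta^k\big\|\le\tfrac1{20}\alpha_k\|\eta^k\|+\nu_k.$$
Since $B$ is $0.3$-Lipschitzian, it follows that
$$\|e^{k+1}-e^k\|\le\nu_k+0.3\|\zeta^{k+1}-\zeta^k\|\le0.1\|\eta^k\|+2\nu_k.$$
Insert these two estimates into the identity
$$\eta^{k+1}=\eta^k+2(\zeta^{k+1}-\zeta^k)-\alpha_k(e^{k+1}-e^k)+(\alpha_k-\alpha_{k+1})e^{k+1}.$$
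The result is
$$\|\eta^{k+1}\|\le(1-0.3\alpha_k)\|\eta^k\|+4\nu_k+(\alpha_k-\alpha_{k+1})\|e^{k+1}\|.$$
As $f\ge0$ has a $2$-Lipschitzian gradient, (4.20) gives $\|e^k\|^2\le\|\nabla f(x^k)\|^2\le4f(x^k)\le4f(x^1)$. So the last two terms above are summable, and summing over $k$ proves (4.23).

**Step 3. The coordinate $0$.** Let $\bar e^k$ be $e^k$ with its coordinate $0$ replaced by zero. Its entries are nonnegative by (4.22), and
$$\big\|\zeta^k-\tfrac12\alpha_k\bar e^k\big\|\le\tfrac12\big(\|\eta^k\|+|e_0^k|\big).$$
Now $e_0^k=(B\zeta^k)_0$, because $\lambda_0=0$. Lemma 4.5(iii) at the point $\frac12\alpha_k\bar e^k$ gives
$$e_0^k+0.15|e_0^k|\ge\tfrac\varepsilon2\alpha_k\|\bar e^k\|-0.15\|\eta^k\|.$$
The left side equals $1.15e_0^k$ or $0.85e_0^k$. In either case, $e_0^k\ge\frac\varepsilon3\alpha_k\|\bar e^k\|-\|\eta^k\|$. The first block is updated by $x_1^{k+1}=x_1^k-\alpha_ke^k$, and its coordinate $0$ starts at zero. Hence
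$$\|x^{n+1}\|\ge\sum_{k\le n}\alpha_ke_0^k\ge\frac\varepsilon3\sum_{k\le n}\alpha_k^2\|\bar e^k\|-\sum_k\alpha_k\|\eta^k\|. \tag{4.24}$$

**Step 4. Choice of the initial guess.** For $i\ge1$, put
$$I_i:=\{k:2^i\le t_k<2^{i+1}\},\qquad b_i:=2^{-i}\sum_{k\in I_i}\alpha_k^2.$$
For $k\in I_i$, (4.22) gives $\sigma_i^k\ge(1-3\lambda_it_k)\delta_i\ge\delta_i/2$, so $\|\bar e^k\|\ge2^{-i}\delta_i/24$. Thus
$$\sum_k\alpha_k^2\|\bar e^k\|\ge\frac1{24}\sum_ib_i\delta_i. \tag{4.25}$$

We check that $(b_i)\notin\ell^2$ when (α4) fails. Note that $\sum_{k\in I_i}\alpha_k\ge2^i-1\ge2^{i-1}$. Let $k\ge4^{i+1}$. If $t_k\ge2^{i+1}$, then $k$ comes after all indices of $I_i$, and monotonicity gives $\alpha_k\le2b_i$. Otherwise $\alpha_k\le t_k/k\le2^{-i}$. Consequently,
$$\sum_{4^{i+1}\le k<4^{i+2}}\frac{\alpha_k^2}k\le3\,(4b_i^2+4^{-i}),$$
and the failure of (α4) forces $\sum b_i^2=\infty$.

We can therefore choose a nonnegative $(\delta_i)\in\ell^2$ with $\sum b_i\delta_i=\infty$. By (4.23)–(4.25), $\|x^k\|\to\infty$. □

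Combining Theorems 3.2, 3.3, 4.4 and 4.5 gives the two characterizations.

**Corollary 4.1.** *Let $m\ge2$ and let $(\alpha_k)\subset(0,1)$ be nonincreasing. Consider the assertion that CCA converges weakly to a solution of (1.1) for every product $H$ of $m$ Hilbert spaces, every initial guess, and every nonexpansive $T$ with a fixed point in a given class.*

*(i) For the class of linear mappings, the assertion holds if and only if (α1) and (α3) hold.*

*(ii) For the class of mappings $I-\nabla f$ with $f$ convex, it holds if and only if (α1) and (α4) hold.*

**Remark 4.1.** Translation by a fixed point extends Theorem 3.2 to affine nonexpansive mappings with a fixed point. Also, finitely many initial stepsizes do not affect its conclusion. For these mappings, then, $\alpha_k=ck^{-1/3}$ gives strong convergence for every $c>0$. This adds the endpoint to the range of exponents in [10, Corollary 3.1].

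**Remark 4.2.** Both questions of [10, Remark 3.2] have negative answers, already for an orthogonal operator. Given $p>3$, take $\alpha_k=(k+1)^{-\tau}$ with $\frac1p<\tau<\frac13$. Then (1.3) holds and $\sum\alpha_k^p<\infty$, but Theorem 3.3 gives unbounded iterates.

For gradients the two answers differ. Condition (1.3) is still insufficient, even when $\alpha_k\to0$, as Theorem 4.5 shows for $\alpha_k=(\log(k+2))^{-1/2}$. On the other hand, for $(\alpha_k)\subset(0,1)$, monotone or not, (α1) and $\sum\alpha_k^p<\infty$ are sufficient for any $p\ge1$. Indeed, distinguishing whether $\alpha_k^p\ge1/t_k$ gives
$$\frac{\alpha_k^3}{t_k}\le\alpha_k^p+\alpha_kt_k^{-1-2/p}.$$
The last term is summable by comparison with $\int_1^\infty t^{-1-2/p}dt$, so (4.19) holds.

**Remark 4.3.** The examples use infinitely many scales, and we do not claim that (α3) or (α4) is necessary in a fixed finite dimension. The proof of Theorem 3.2 uses both the monotonicity of $(\alpha_k)$ and the fixed order of the blocks, through Lemma 3.4(ii). We leave open the exact conditions for nonmonotone stepsizes.
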